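\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newcommand{\ds}{\displaystyle}
\newcommand{\pf}{\noindent{\bf Proof:}\ }
\newcommand{\epf}{\hfill$\blacksquare$\bigskip}
\title{\bf\Large A Short Proof of the $O(1/N)$ Convergence of a Diagonally
Dominant Second-order Recurrence Formula from the Arimoto-Blahut Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \cite{nth} (arXiv:2209.04961), Nakagawa, Takei and Hara studied the
recurrence formula $z_i^{N+1}=z_i^N-z_i^N\sum_kq_{ik}z_k^N$, which comes from
truncating the Arimoto-Blahut algorithm at the second order. They proved that
$Nz_i^N\to1$ if $(q_{ik})$ is a stochastic matrix with $q_{ii}>1/2$ and
$0<z_i^0\leq1/2$. In this paper, we prove the same theorem, under the same
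assumptions, in less than a page. We divide $z_i^N$ by a solution of the
one-variable formula $t_{N+1}=t_N-t_N^2$, and the triangle inequality then shows
that the largest relative error contracts. The argument also gives an explicit
error bound.
\end{abstract}

\section{Introduction}
In \cite{nthw}, Nakagawa, Takei, Hara and Watabe analyzed the slow convergence
of the Arimoto-Blahut algorithm through the recurrence formula obtained by
truncating its Taylor expansion at the second order. Their treatment relied on a
conjecture about the ordering of the variables. In \cite{nth}, Nakagawa, Takei
and Hara removed the conjecture. For a stochastic coefficient matrix with
diagonal entries above $1/2$ and initial values in $(0,1/2]$, they proved that
each normalized variable is asymptotic to $1/N$. The proof consists of sixteen
lemmas and passes to continuous time in order to follow the changing indices of
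the largest and the smallest variable.

In this paper, we prove their theorem (Theorem \ref{the:main} below) with two
short lemmas. The idea is to compare the variables with a solution whose
components are all equal, instead of comparing them with one another. The
relative errors then satisfy an exact identity, to which diagonal dominance
applies directly. The whole proof is in Section \ref{sec:proof}, and it uses no
result of \cite{nth} or \cite{nthw}.

Section \ref{sec:byproducts} records two by-products: an error bound under the
same assumptions, and a version that allows negative off-diagonal coefficients,
under strict diagonal dominance and an explicit bound on the initial values. Like
the theorem of \cite{nth}, all our results concern the truncated formula, not the
untruncated algorithm.

\section{Arimoto-Blahut algorithm}
This section gives the background and is not needed for the proof. A superscript
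$N$ on $\lambda,\mu,z$ or $e$ is an iteration number, not a power.

\subsection{Definition and type-II indices}
Let $\Phi$ be a channel matrix of rank $m$ with rows $P^1,\dots,P^m$, capacity
$C$ and capacity-achieving input distribution $\bm\lambda^\ast$. Starting from a
distribution $\bm\lambda^0$ with positive components, the algorithm
\cite{ari}, \cite{bla} computes
\begin{align}
\lambda_i^{N+1}=\frac{\lambda_i^N\exp D(P^i\|\bm\lambda^N\Phi)}
{\sum_{k=1}^m\lambda_k^N\exp D(P^k\|\bm\lambda^N\Phi)},\quad i=1,\dots,m,
\label{eqn:AB}
\end{align}
where $D$ is the Kullback-Leibler divergence. An index $i$ is of type-II if
$\lambda_i^\ast=0$ and $D(P^i\|\bm\lambda^\ast\Phi)=C$. Each such index
contributes an eigenvalue $1$ to the Jacobian matrix of (\ref{eqn:AB}) at
$\bm\lambda^\ast$, so that second-order terms matter.

\subsection{Second-order recurrence formula and its canonical form}
Number the type-II indices $1,\dots,h$. In \cite[Theorem 7]{nthw}, under the
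assumptions made there, the second-order truncation of (\ref{eqn:AB}) in the
variables $\bm\mu^N=\bm\lambda^N-\bm\lambda^\ast$ is reduced to
\begin{align}
\mu_i^{N+1}=\mu_i^N+\mu_i^N\sum_{k=1}^hr_{ik}\mu_k^N,\quad i=1,\dots,h,
\label{eqn:mu}
\end{align}
with a matrix $R=(r_{ik})$ determined by $\Phi$. The assumptions of \cite{nth}
are that (i) $r_{ik}\leq0$; (ii) $R$ is invertible; (iii) the solution of
$\sum_kr_{ik}\sigma_k=-1$, $i=1,\dots,h$, has all $\sigma_i>0$; and
(iv) $-r_{ii}\sigma_i>1/2$. The substitution
\begin{align}
z_i^N\equiv\mu_i^N/\sigma_i,\qquad q_{ik}\equiv-r_{ik}\sigma_k
\label{eqn:substitution}
\end{align}
turns (\ref{eqn:mu}) into the canonical form studied in Section \ref{sec:proof}.
Thus Theorem \ref{the:main} says that $N\mu_i^N\to\sigma_i$ for (\ref{eqn:mu})
under (i)-(iv), provided that $0<\mu_i^0\leq\sigma_i/2$ for all $i$.

\subsection{Related Works}
Exponential convergence of (\ref{eqn:AB}), when all $\lambda_i^\ast$ are
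positive, is treated in \cite{ari}, \cite{yu}. The closest work to ours is
\cite{nth}, which contains the only earlier proof of Theorem \ref{the:main} that
we know. There the variables are interpolated by polylines, and an estimate of
logarithmic derivatives is integrated between the times at which the extreme
indices change. This shows that the gap $\max_iz_i^N-\min_iz_i^N$ is summable.
The gap is also shown to be monotone, hence $o(1/N)$, and this is combined with
one-sided estimates of the maximum and the minimum. Our proof needs no
interpolation, no integration, no tracking of indices and no estimate of the gap.

Two of our ingredients are classical. Taking reciprocals, as in Lemma
\ref{lem:scalar}, is the usual method for slowly convergent iterations
\cite[Chapter 8]{deb}, and it is also used in \cite[Lemmas 6 and 7]{nth}. The
maximum-norm estimate in Lemma \ref{lem:contraction} is the usual one for
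Jacobi-type iterations with a diagonally dominant matrix \cite{var}. In
\cite{nth}, diagonal dominance plays the corresponding role in Lemma 10. What we
add is the comparison leading to the identity (\ref{eqn:identity}), which makes
this estimate available from the first step on. Orbits that decay like $1/N$ along
a fixed direction also occur in the \'Ecalle-Hakim theory of maps tangent to the
identity (see \cite{ar}). That theory is local, and we do not use it.

\section{Second-order simultaneous recurrence formulas}
\label{sec:proof}
Let $h\geq1$, and suppose that for $i=1,\dots,h$ and $N=0,1,\dots$,
\begin{align}
&z_i^{N+1}=z_i^N-z_i^N\sum_{k=1}^hq_{ik}z_k^N,\label{eqn:rec}\\
&0<z_i^0\leq1/2,\label{eqn:init}\\
&(q_{i1},\dots,q_{ih})\ \text{is a probability vector},\label{eqn:prob}\\
&q_{ii}>1/2.\label{eqn:diag}
\end{align}
Our goal is the following theorem.

\begin{theorem}{\rm(Theorem 3 in \cite{nth})}
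\label{the:main}
Under {\rm(\ref{eqn:rec})-(\ref{eqn:diag})},
$\ds\lim_{N\to\infty}Nz_i^N=1$ for $i=1,\dots,h$.
\end{theorem}

\subsection{Comparison with the one-variable formula}
Let us define
\begin{align}
t_0\equiv1/3,\qquad t_{N+1}\equiv t_N(1-t_N).\label{eqn:t}
\end{align}
This sequence is positive and decreasing.

\begin{lemma}
\label{lem:scalar}
$N+3\leq1/t_N\leq N+3+\log(N+1)$. Hence $Nt_N\to1$ and $\sum_Nt_N=\infty$.
\end{lemma}
\pf By (\ref{eqn:t}),
\begin{align}
\frac1{t_{N+1}}-\frac1{t_N}=\frac1{1-t_N}.\label{eqn:reciprocal}
\end{align}
The right side exceeds $1$, so $1/t_N\geq N+3$. Therefore the right side is at
most $1+1/(N+2)$, and summation gives the upper bound.\epf

Now, let us define the relative errors, their maximum, and a constant by
\begin{align}
e_i^N\equiv\frac{z_i^N}{t_N}-1,\qquad E_N\equiv\max_i|e_i^N|,\qquad
\delta\equiv\min_i(2q_{ii}-1)>0.
\end{align}

\begin{lemma}
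\label{lem:contraction}
If $E_N<1$, then $E_{N+1}\leq\{1-\delta(1-E_N)t_N\}E_N$.
\end{lemma}
\pf Put $s_i\equiv z_i^N/(1-t_N)$. Since $(1-E_N)t_N\leq z_i^N<2t_N$ and
$t_N\leq1/3$,
\begin{align}
(1-E_N)t_N\leq s_i\leq1.\label{eqn:s}
\end{align}
Because $\sum_kq_{ik}=1$, we can write (\ref{eqn:rec}) as
$z_i^{N+1}=z_i^N(1-t_N)-z_i^Nt_N\sum_kq_{ik}e_k^N$. Dividing by
$t_{N+1}=t_N(1-t_N)$ and subtracting $1$, we obtain
\begin{align}
e_i^{N+1}=e_i^N-s_i\sum_{k=1}^hq_{ik}e_k^N.\label{eqn:identity}
\end{align}
The coefficient $1-s_iq_{ii}$ of $e_i^N$ is nonnegative, so the triangle
inequality gives
\begin{align}
|e_i^{N+1}|\leq(1-s_iq_{ii})E_N+s_i(1-q_{ii})E_N\leq(1-\delta s_i)E_N.
\label{eqn:triangle}
\end{align}
The lower bound in (\ref{eqn:s}) completes the proof.\epf

\subsection{Proof of Theorem \ref{the:main}}
By (\ref{eqn:init}), $-1<e_i^0\leq1/2$, so $E_0<1$. By Lemma
\ref{lem:contraction} and induction, $E_N\leq E_0$ for all $N$. The same lemma
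then gives $E_{N+1}\leq(1-ct_N)E_N$ with $c\equiv\delta(1-E_0)>0$. Hence, by Lemma
\ref{lem:scalar},
\begin{align}
E_N\leq E_0\exp\Bigl(-c\sum_{l=0}^{N-1}t_l\Bigr)\to0,
\qquad\text{and so}\qquad Nz_i^N=Nt_N(1+e_i^N)\to1.
\end{align}
\epf

Since there are finitely many indices, $N\max_iz_i^N$ and $N\min_iz_i^N$ also
tend to $1$, which is Theorem 4 in \cite{nth}.

\section{By-products of the proof}
\label{sec:byproducts}
\subsection{An error bound}
\begin{theorem}
\label{the:rate}
Under {\rm(\ref{eqn:rec})-(\ref{eqn:diag})}, for all $N\geq0$,
\begin{align}
E_N\leq\frac{E_0}{1-E_0}\left(\frac3{N+3}\right)^{\delta}.\label{eqn:rate}
\end{align}
Consequently, $Nz_i^N=1+O\bigl(N^{-\delta}+N^{-1}\log N\bigr)$.
\end{theorem}
\pf Put $\tau_N\equiv t_N/(1-t_N)$ and $G_N\equiv E_N/(1-E_N)$. We have
$s_i\geq(1-E_N)\tau_N$, so (\ref{eqn:triangle}) and $1-x\leq1/(1+x)$ give
\begin{align}
E_{N+1}\leq\frac{E_N}{1+\delta\tau_N(1-E_N)},\qquad\text{that is,}\qquad
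G_{N+1}\leq\frac{G_N}{1+\delta\tau_N}.
\end{align}
Since $0<\delta\leq1$, Bernoulli's inequality gives
$1+\delta\tau_N\geq(1+\tau_N)^\delta=(t_N/t_{N+1})^\delta$. Thus
$E_N\leq G_N\leq G_0(3t_N)^\delta$, and both assertions follow from Lemma
\ref{lem:scalar}.\epf

\subsection{Coefficients of either sign}
\begin{theorem}
\label{the:signed}
Let $(q_{ik})$ be a real matrix with $\sum_kq_{ik}=1$ and
$q_{ii}>\sum_{k\neq i}|q_{ik}|$ for all $i$, and put
$\overline q\equiv\max_iq_{ii}$. If $0<z_i^0<2/(1+2\overline q)$ for all $i$,
then the solution of {\rm(\ref{eqn:rec})} satisfies $Nz_i^N\to1$ for all $i$.
\end{theorem}
\pf We repeat Section \ref{sec:proof} with $t_0\equiv1/(1+2\overline q)\in(0,1)$
and $\delta\equiv\min_i(q_{ii}-\sum_{k\neq i}|q_{ik}|)$. By
(\ref{eqn:reciprocal}), $1/t_N\geq N+1/t_0$, so the right side of
(\ref{eqn:reciprocal}) is $1+O(1/N)$, and again $Nt_N\to1$. The initial condition
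says that $E_0<1$. If $E_N<1$, then $s_i\geq(1-E_N)t_N$ and
$s_iq_{ii}\leq2\overline qt_0/(1-t_0)=1$. Hence (\ref{eqn:triangle}) holds with
$\sum_{k\neq i}|q_{ik}|$ in place of $1-q_{ii}$. The rest is unchanged.\epf

\section{Examples}
\begin{example}\rm
Let $h=2$, $q_{11}=q_{22}=q$, $q_{12}=q_{21}=1-q$, and take $z_1^0\neq z_2^0$ in
$(0,1/2]$.

If $q=1/2$, the two variables are multiplied by the same positive factor at each
step. Their ratio stays different from $1$, so the inequality (\ref{eqn:diag})
cannot be weakened to $q_{ii}\geq1/2$.

If $1/2<q<1$, then $\delta=2q-1<1$ and
\begin{align}
z_1^{N+1}-z_2^{N+1}=(z_1^N-z_2^N)\{1-q(z_1^N+z_2^N)\}.
\end{align}
The factor in braces is positive, because the variables are positive and
decreasing. By Theorem \ref{the:rate}, it equals $1-2q/N+O(N^{-1-\delta})$. Hence
$N|z_1^N-z_2^N|\sim KN^{-\delta}$ for some $K>0$, and the exponent in
(\ref{eqn:rate}) cannot be improved in general.
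\end{example}

\begin{example}\rm
Let $h=3$, $r_{ii}=-a$, and $r_{ik}=b$ for $k\neq i$, where $a>2b>0$. Assumption
(i) fails. However, $\sigma_i=1/(a-2b)$, and (\ref{eqn:substitution}) gives
$q_{ii}=a/(a-2b)$ and $q_{ik}=-b/(a-2b)$ for $k\neq i$. By Theorem
\ref{the:signed}, the solution of (\ref{eqn:mu}) satisfies
$N\mu_i^N\to\sigma_i$ whenever $0<\mu_i^0<2/(3a-2b)$ for all $i$.

The matrix $R^{(4)}$ of Example 4 in \cite{nth}, a case examined there only
numerically, has this form with $a\approx0.221$ and $b\approx0.108$. Here
$2/(3a-2b)>4$, so all initial values in $(0,1]$ are covered.
\end{example}

\section{Conclusion and future issues}
We proved the theorem of \cite{nth} under its original assumptions, using the
one-variable case, the identity (\ref{eqn:identity}) and the triangle inequality.
The proof depends on diagonal dominance. Coefficient matrices without this
property, and the effect of the higher-order terms of (\ref{eqn:AB}), are not
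treated here.

\end{document}
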